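# Robust convergence of an active-set trust-region method with spectral projected gradients to degenerate saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second-order theory of the active-set trust-region method BETRA assumes nondegenerate limit points. We show that this assumption cannot be replaced by genericity of the Hessian and of the initial point. For a range of parameters that includes the recommended ones, there are open sets of Hessians and of initial points, in four variables, for which BETRA converges to a degenerate stationary point that is a strict local maximizer on its own face. In high dimension, there are open sets of Hessians for which a uniformly random initial point leads to a degenerate point with negative curvature in its face, with probability arbitrarily close to one. The spectral projected gradient method, started with the same steplength, generates the same iterates. In contrast, on quadratics, projected gradients with a small constant steplength avoid such a point for almost every Hessian and initial point, however degenerate the point is.

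**Key words:** Bound-constrained optimization, spectral projected gradient, trust regions, degeneracy, saddle points.

## 1 Introduction

At a local minimizer of a smooth function on a box, the Hessian restricted to the free variables is positive semidefinite. A method that computes Hessians and solves trust-region subproblems globally is expected to deliver at least this weak second-order condition.

The method BETRA of Andretta, Birgin and Martínez [2] uses Euclidean trust regions inside the faces of the box. It switches to spectral projected gradient (SPG) steps [4] when a face is to be left, and also when the iterate is within $2\Delta_{\min}$ of the boundary of its face. A stationary point is *nondegenerate* if all its active bounds have nonzero multipliers. When all limit points are nondegenerate, Theorem 2 of [2] gives three conclusions:

- The iterates settle in one face.
- The reduced Hessian is positive semidefinite at limit points farther than $2\Delta_{\min}$ from the boundary of that face.
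- If it is positive definite at such a point, convergence is quadratic.

In the experiments of [2] the SPG steps rarely cost the second-order property. There is a tempting explanation. Gradient steps amplify directions of negative curvature, so they should miss saddle points from almost every initial point. This is true for unconstrained gradient descent with a small constant steplength [8]. Davis and Drusvyatskiy [6] proved it for damped proximal methods at saddle points that lie on an active manifold, a hypothesis that a face of a box satisfies under nondegeneracy. Nouiehed, Lee and Razaviyayn [10] showed that projected gradients can converge to a degenerate saddle point from a set of positive measure. In their example, however, the directions of negative curvature leave the active constraint, and the weak second-order condition holds at the limit.

In this paper we show that the explanation fails for BETRA and for SPG, even when the negative curvature lies inside the face. A projection can send an open set to a single point, so an open set of bad initial points could be an accident of the data. Our examples therefore allow the Hessian to vary in an open set as well, while the stationary point and its multipliers stay fixed. Under the parameter restrictions (3) below, we prove two negative results.

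1. In four variables, with three zero multipliers, each of the three conclusions above fails for open sets of Hessians and initial points. In particular, BETRA can converge to the midpoint of an edge along which the function has a strict local maximum (Theorem 1).
2. On a cube of large dimension, the initial points that lead to a degenerate point with an indefinite reduced Hessian can fill all but an arbitrarily small fraction of the volume, for an open set of Hessians (Theorem 2).

We also prove that, for quadratics, no such open set exists if the projected gradient method is run with a constant steplength $\lambda$ such that $\lambda\nabla^2f\prec I$ (Theorem 3). This needs no nondegeneracy assumption.

Dai and Fletcher [5] showed that the projected Barzilai–Borwein method without line search can cycle on a strictly convex quadratic. Li, Jiang and Hong [9] showed that the unconstrained method fails to converge superlinearly on an open set of quadratics in each dimension $n\ge4$. Our construction also uses a cycle, but it is a cycle up to scaling, and each of its steps passes the monotone Armijo test. We compute it in eigenvector coordinates, as Barzilai and Borwein [3] did in the plane. The additional ingredient is a coupling through which the periodic projections cancel the growth along the direction of negative curvature.

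Section 2 describes the behavior of BETRA near the boundary. The cycle is constructed in Section 3. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6. Section 7 contains conclusions.

## 2 Algorithm BETRA near the boundary

Let $\Omega$ be a box, $g=\nabla f$ and $\|\cdot\|=\|\cdot\|_2$. We write $P_C$ for the Euclidean projection onto $C$. The projected gradient is $g_P(x)=P_\Omega(x-g(x))-x$. The internal gradient $g_I(x)$ is obtained from $g_P(x)$ by setting to zero the components of the variables that are at a bound.

The steplength $\lambda^k$ of BETRA is

$$\frac{\|x^k-x^{k-1}\|^2}{(x^k-x^{k-1})^T(g(x^k)-g(x^{k-1}))} \tag{1}$$

whenever this number lies in $[\lambda_{\min},\lambda_{\max}]$. For $k=0$ one uses $x^{-1}=x^0-t_{\rm small}\,g(x^0)$, where we take $0<t_{\rm small}\le1$. At a point that is not a vertex, the iteration is governed by the test

$$\|g_I(x^k)\|\ge\eta\|g_P(x^k)\|,\qquad \eta\in(0,1). \tag{2}$$

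**(a)** If (2) fails, a *global SPG iteration* is performed. Its first trial point is $x^+=P_\Omega(x^k-\lambda^kg(x^k))$, which is accepted if $f(x^+)\le f(x^k)+\alpha g(x^k)^T(x^+-x^k)$.

**(b)** Suppose that (2) holds, that $x^k$ is closer than $2\Delta_{\min}$ to the boundary of its face, and that $g_I(x^k)\ne0$. Then an *inner SPG iteration* is performed. It is the same as (a), with $\Omega$ replaced by the closure of the face.

**(c)** Otherwise, the method solves a trust-region subproblem or stops.

As in the implementation of [2], no extrapolation follows an inner SPG iteration. The rules for backtracking and for the trust-region steps will play no role. In Sections 2–5 we assume that, for some number $\sigma$,

$$0<\alpha\le\frac13,\qquad 0<\Delta_{\min}<\frac14,\qquad \sigma\ge\frac{12}{\eta},\qquad \lambda_{\min}<\frac1{10\sigma},\qquad \lambda_{\max}>\frac1\sigma. \tag{3}$$

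The values selected in [2] are $\alpha=\Delta_{\min}=10^{-4}$, $\eta=0.1$, $\lambda_{\min}=10^{-10}$ and $\lambda_{\max}=10^{10}$. They satisfy (3) with $\sigma=120$.

Let $\Omega=[0,1]^l\times[-\frac12,\frac12]^{l'}$ with $l\ge1$, and let $K=\mathbb R_+^l\times\mathbb R^{l'}$. A *state* is a pair $\omega=(x,\lambda)$ formed by a point $x\in K$ and a number $\lambda>0$. For $t>0$ we write $t\cdot\omega=(tx,\lambda)$. Define $\Phi_f(x,\lambda)=(x^+,\lambda^+)$ by

$$x^+=P_K(x-\lambda g(x)),\qquad s=x^+-x,\qquad \lambda^+=\frac{\|s\|^2}{s^T(g(x^+)-g(x))}.$$

The state is *regular* if the following conditions hold.

**(R1)** The first $l$ components of $x-\lambda g(x)$ are nonzero.

**(R2)** $f(x^+)<f(x)+\alpha g(x)^Ts$, the denominator of $\lambda^+$ is positive, and $\lambda_{\min}<\lambda^+<\lambda_{\max}$.

**(R3)** Either $x$ is interior to $K$, or $\|g_I(x)\|<\eta\|g_P(x)\|$, where both vectors are computed with $K$ in place of $\Omega$.

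**Lemma 1.** *If the state $(x^k,\lambda^k)$ of BETRA is regular and*

$$\|x^k\|_\infty+(1+\lambda^k)\|g(x^k)\|_\infty<2\Delta_{\min}, \tag{4}$$

*then $(x^{k+1},\lambda^{k+1})=\Phi_f(x^k,\lambda^k)$. The iteration is of type (b) if $x^k$ is interior to $K$, and of type (a) otherwise.*

*Proof.* By (4), $P_\Omega$ and $P_K$ agree at $x^k-g(x^k)$ and at $x^k-\lambda^kg(x^k)$. If $x^k$ is not interior, (R3) shows that $g_P(x^k)\ne0$ and that (2) fails. If $x^k$ is interior, then $g_I(x^k)=g_P(x^k)\neq0$, and (4) leads to (b). In both cases (R2) shows that the first trial point is accepted and that $\lambda^{k+1}$ is given by (1). $\square$

We compare $f$ with a quadratic form $Q(x)=\frac12x^THx$ by means of the condition

$$g(0)=0,\qquad \|\nabla^2f(x)-H\|\le\varepsilon\quad\text{for }\|x\|\le Ct. \tag{5}$$

**Lemma 2.** *Let $Z$ be a compact set of states whose points lie in one open face $F$ of $K$. Suppose that $\Phi_Q^j(\omega)$ is regular for $\omega\in Z$ and $0\le j<m$. Let $C$ exceed the norms of the points of all $\Phi_Q^j(\omega)$, $0\le j\le m$. For every $\gamma>0$ there is $\varepsilon>0$ with the following property.*

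*Let $f$ satisfy (5) for some $t>0$, and let $\omega'$ be a state with point in $F$, at distance at most $\varepsilon$ from some $\omega\in Z$. Then $\Phi_f^j(t\cdot\omega')$ is regular for $j<m$. For $j\le m$, the states $t^{-1}\cdot\Phi_f^j(t\cdot\omega')$ and $\Phi_Q^j(\omega)$ are at distance at most $\gamma$, and their points lie in the same open face.*

*Proof.* Put $f_t(x)=(f(tx)-f(0))/t^2$. Since $P_K$ is positively homogeneous, $\Phi_f(t\cdot\omega')=t\cdot\Phi_{f_t}(\omega')$, and this scaling preserves regularity. By (5), $f_t-Q$ and its gradient are $O(\varepsilon)$ on the ball of radius $C$.

Conditions (R1)–(R3) consist of strict inequalities. On a fixed open face, the quantities in them depend continuously on the state and on the function in the $C^1$ norm. By (R1), the open face of $x^+$ is locally constant. The claim follows by induction on $j$ and compactness of $Z$. $\square$

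## 3 The planar cycle

In this section $K=\mathbb R^2_+$ and $f(z)=\frac\sigma2z^TAz$, where

$$\theta=\frac1{100},\qquad A=\frac1{1+\theta^2}\begin{pmatrix}1+10\theta^2&-9\theta\\-9\theta&10+\theta^2\end{pmatrix},\qquad b=-A_{12}=\frac{9\theta}{1+\theta^2}.$$

The eigenvalues of $A$ are $1$ and $10$, with eigenvectors $(1,\theta)$ and $(-\theta,1)$. We use the notation

$$[p,q]=p(1,\theta)+q(-\theta,1)=(p-\theta q,\ \theta p+q),$$

and we represent a steplength $\lambda$ by $h=1/(\sigma\lambda)$. Before projection, a step maps $[p,q]$ to $[(1-1/h)p,\ (1-10/h)q]$. If the displacement after projection is $s=[p,q]$, the next value of $h$ is $(p^2+10q^2)/(p^2+q^2)$.

**Lemma 3.** *Let $r\in J=[0.005,0.007]$, $z_0=[1,-\theta]=(1+\theta^2,0)$ and $h_0=(10+r)/(1+r)$. Let $(z_j,h_j)$ represent the successive images under $\Phi_f$.*

1. *The states with $j=0,1,2,3$ are regular. The points $z_1$ and $z_2$ are interior, and $z_3$ lies on the positive second axis.*
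2. *$z_4=\rho z_0$, with $2\cdot10^{-4}<\rho<5\cdot10^{-4}$.*
3. *$h_4=(10+\psi(r))/(1+\psi(r))$, where $\psi$ maps $J$ into its interior and $|\psi'|<1/4$.*
4. *$h_0\in[9.93,10]$, $h_1=110/101$, $h_2\in[1,1.001]$ and $h_3\in[1.02,1.045]$.*

*Proof.* The first two steps give

$$z_1=\frac9{10+r}[1,\theta r],\qquad h_1=\frac{110}{101},\qquad z_2=\kappa[1,-r],\qquad h_2=\frac{1+r^2/10}{1+r^2/100},$$

where $\kappa=81/(110(10+r))$. Both points are interior because $0<r<\theta$, so the projection is inactive.

Before projection, the third step gives

$$\frac{9\kappa r}{1+r^2/10}[\theta r,1]=\frac{9\kappa r}{1+r^2/10}\big(\theta(r-1),\ 1+\theta^2r\big).$$

Its first component is negative. Since $[\theta,1]=(0,1+\theta^2)$, we obtain

$$z_3=\kappa V[\theta,1],\qquad V=\frac{9r(1+\theta^2r)}{(1+\theta^2)(1+r^2/10)}.$$

The displacement is $\kappa[\theta V-1,\ V+r]$. Hence

$$h_3=\frac{1+10\zeta^2}{1+\zeta^2},\qquad \zeta=\frac{V+r}{1-\theta V}.$$

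On $J$ we have $8.99r\le V\le9r$, so $0.049\le\zeta\le0.0701$. Item 4 follows.

Write $z_3=(0,v)$ and $\nu=b/h_3\in[0.086,0.089]$. Before projection, the fourth step gives $v(\nu,\ 1-A_{22}/h_3)$, whose second component is negative. So $z_4=v(\nu,0)=\kappa V\nu z_0$. Item 2 follows from $\kappa\in[0.073,0.074]$ and $V\in[0.044,0.063]$.

The last displacement $v(\nu,-1)$ is parallel to $[\nu-\theta,\ -1-\theta\nu]$. Therefore

$$\psi(r)=\left(\frac{\nu-\theta}{1+\theta\nu}\right)^2\in[0.075^2,\ 0.079^2]\subset(0.005,0.007).$$

Differentiation gives $0<dV/dr\le9$ and

$$\left|\frac{d\zeta}{dr}\right|\le11,\qquad \left|\frac{dh_3}{d\zeta}\right|\le18\zeta\le1.3,\qquad \left|\frac{d\nu}{dh_3}\right|\le0.09,\qquad \left|\frac{d\psi}{d\nu}\right|\le0.16.$$

The product of these four bounds is less than $0.21$. This proves item 3.

It remains to check regularity. Condition (R1) was verified along the way. All the $h_j$ lie in $[1,10]$, so by (3) the steplengths lie in $(\lambda_{\min},\lambda_{\max})$.

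Consider the Armijo quotient $(f(z_j)-f(z_{j+1}))/g(z_j)^T(z_j-z_{j+1})$. For $j=0$ it equals $1-h_1/(2h_0)>1/3$. For $j=1,2,3$ put $\chi=\|z_{j+1}\|_A/\|z_j\|_A$, where $\|z\|_A^2=z^TAz$. Then $\chi<0.09$ for $j=1,3$, and $\chi\le V\sqrt{10+\theta^2}<1/5$ for $j=2$. By the Cauchy–Schwarz inequality, the quotient is at least

$$\frac{1-\chi^2}{2(1+\chi)}=\frac{1-\chi}2>\frac13. \tag{6}$$

So (R2) holds.

Finally, let $z\ne0$ lie on either axis. The partial derivative with respect to the free variable is positive, so $\|g_I(z)\|\le\|z\|$. The other partial derivative is $-\sigma b\|z\|$, so $\|g_P(z)\|\ge\sigma b\|z\|$. Since $\eta\sigma b\ge12b>1$, (R3) holds. $\square$

## 4 Convergence to a maximizer on an edge

By Lemma 3, $\psi$ has a fixed point $r^*$ that attracts all of $J$. From now on $h_0,\dots,h_3$ are the values that correspond to $r^*$, and

$$\lambda^*=\frac1{\sigma h_0},\qquad \pi(t)=\prod_{j=0}^3\left(1-\frac t{h_j}\right).$$

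Over one cycle, an uncoupled variable with curvature $\sigma t<0$ would be multiplied by $\pi(t)>1$. The next lemma shows that coupling it to one more variable can reduce this factor to zero.

**Lemma 4.** *There is a symmetric $2\times2$ matrix $G$ with $G_{22}<-1/23$ such that*

$$[\pi(G)]_{22}=0. \tag{7}$$

*There is also a positive definite matrix that satisfies (7).*

*Proof.* By item 4 of Lemma 3,

$$0<\pi(-\tfrac12)\le1.051\cdot1.46\cdot1.5\cdot1.5<3.5,\qquad -\pi(7)\ge0.295\cdot5.42\cdot5.99\cdot5.69>54.$$

So $\mu=\pi(-\frac12)/(\pi(-\frac12)-\pi(7))$ lies in $(0,7/115)$. Put $e=(\sqrt{1-\mu},\sqrt\mu)^T$ and $G=\frac{15}2ee^T-\frac12I$. The eigenvalues of $G$ are $7$ and $-\frac12$, and

$$[\pi(G)]_{22}=\mu\,\pi(7)+(1-\mu)\,\pi(-\tfrac12)=0,\qquad G_{22}=\tfrac{15}2\mu-\tfrac12<-\tfrac1{23}.$$

For the last assertion take $G=h_1I$. $\square$

Let $G$ be any symmetric matrix that satisfies (7). For $x\in\mathbb R^4$ define

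$$u=x_1,\qquad v=\frac{x_2+x_3}{\sqrt2},\qquad w=\frac{x_2-x_3}{\sqrt2},\qquad y=x_4,$$

and define the symmetric matrix $H_1$ by

$$x^TH_1x=\sigma\,(u,v)A(u,v)^T+\sigma\,(w,y)G(w,y)^T.$$

Observe that $(H_1)_{44}=\sigma G_{22}$.

Section 5 requires a version in which each variable is repeated $N$ times. Let $E:\mathbb R^4\to\mathbb R^{4N}$ be the linear isometry that replaces each $x_i$ by a block of $N$ components equal to $x_i/\sqrt N$. Put

$$H_N=EH_1E^T+\frac1{\lambda^*}(I-EE^T),\qquad Q_N(x)=\frac12x^TH_Nx,\qquad K=\mathbb R_+^{3N}\times\mathbb R^N.$$

The isometries $E$ and $(u,v)\mapsto(u,v/\sqrt2,v/\sqrt2,0)$ commute with the gradients, the projections and the internal gradients. They therefore map regular orbits to regular orbits. In particular, the cycle of Section 3 is an orbit of $\Phi_{Q_N}$.

Let $e_1,\dots,e_4$ be the canonical basis of $\mathbb R^4$. Let $F_0$ be the open face of $K$ on which the first block is positive and the second and third blocks vanish. Let $\Sigma$ be the set of states $(x,\lambda)$ with $x\in F_0$ and $x^TEe_1=1$. It contains $\omega^*=(Ee_1,\lambda^*)$. For $\omega\in\Sigma$ near $\omega^*$, define $R(\omega)\in\Sigma$ and $\rho(\omega)>0$ by

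$$\Phi_{Q_N}^4(\omega)=\rho(\omega)\cdot R(\omega).$$

By (R1) and (R2), $R$ is smooth near its fixed point $\omega^*$.

**Lemma 5.** *For each $N\ge1$ there are a closed ball $B_N\subset\Sigma$, with center $\omega^*$ and radius in $(0,\frac12]$, and constants $\varepsilon_N,C_N>0$, with the following properties.*

1. *$R$ is a contraction of $B_N$ with constant $1/2$.*
2. *Let $f$ satisfy (5) with $(H,\varepsilon,C,t)=(H_N,\varepsilon_N,C_N,t_0)$, and let $\omega_0\in B_N$. Then the whole orbit of $t_0\cdot\omega_0$ under $\Phi_f$ is regular and visits the faces in the order of the cycle. Moreover,*

$$\Phi_f^{4j}(t_0\cdot\omega_0)=t_j\cdot\omega_j,\qquad \omega_j\in B_N,\qquad 2\cdot10^{-4}<\frac{t_{j+1}}{t_j}<5\cdot10^{-4},$$

*and the points with indices $4j,\dots,4j+3$ have norm at most $C_Nt_j$.*

*Proof.* We compute the derivative of $R$ at $\omega^*$ along three mutually orthogonal families of directions, which together span the tangent space of $\Sigma$.

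*The steplength.* If only $\lambda$ varies, the orbit stays in the plane of Section 3. The point of $R(\omega)$ remains $Ee_1$, and the derivative of its steplength is $\psi'(r^*)$.

*The direction $Ee_4$.* Here we may take $N=1$. Start from $((1,0,0,Y),\lambda^*)$, and let $\lambda_0(Y),\dots,\lambda_4(Y)$ be the steplengths. The map $(x_1,x_2,x_3,x_4)\mapsto(x_1,x_3,x_2,-x_4)$ preserves $Q_1$ and $K$. Hence $\lambda_4$ is even, and $\lambda_4'(0)=0$.

Before projection, step $j$ multiplies $(w,y)^T$ by $I-\sigma\lambda_j(Y)G$. The projection in the third step changes only $x_1$. The projection in the fourth step sets $x_2=x_3=0$ and does not change $y$. So the final value of $y$ is

$$Y\Big[\prod_{j=0}^3\big(I-\sigma\lambda_j(Y)G\big)\Big]_{22}=Y\big([\pi(G)]_{22}+o(1)\big)=o(Y).$$

Thus the derivative of $R$ in this direction vanishes.

*Directions orthogonal to the range of $E$.* Let $d$ be such a direction, supported on the first and fourth blocks. Then $(I-\lambda^*H_N)d=0$, so adding $d$ to the initial point does not change the next point. It changes the first displacement $s$ to $s-d$. Since $s^Td=s^TH_Nd=0$, the next steplength changes by $O(\|d\|^2)$. Again the derivative vanishes.

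Therefore $\|R'(\omega^*)\|=|\psi'(r^*)|<1/4$. Choose $B_N$ so small that item 1 holds, the first four states of each orbit from $B_N$ are regular, and $2\cdot10^{-4}<\rho<5\cdot10^{-4}$ on $B_N$.

Since $R(B_N)$ lies in the interior of $B_N$, Lemma 2 with $Z=B_N$ and $m=4$ gives $\varepsilon_N$ and $C_N$ such that item 2 holds for the first cycle. Since $t_1<t_0$, condition (5) also holds with $t_1$. Induction completes the proof. $\square$

**Theorem 1.** *Assume (3), and let $\Omega=[0,1]^3\times[-\frac12,\frac12]$. There are nonempty open sets $\mathcal H_-$ and $\mathcal H_+$ of symmetric $4\times4$ matrices, and a nonempty open cone $\mathcal C\subset\mathbb R_+^3\times\mathbb R$, with the following property.*

*Let $f$ be twice continuously differentiable near $\Omega$, with $g(0)=0$ and $\nabla^2f(0)\in\mathcal H_-\cup\mathcal H_+$. Then there is $\delta>0$ such that, for every $x^0\in\mathcal C$ with $\|x^0\|<\delta$:*

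1. *BETRA generates an infinite sequence that converges to $0$. Every iteration is an SPG iteration whose first trial point is accepted.*
2. *The current face is abandoned at every iteration $k\equiv1,2\pmod4$.*
3. *$10^{-4}\le\|x^{k+4}\|/\|x^k\|\le10^{-3}$ for all $k\equiv2\pmod4$.*

*Every $H\in\mathcal H_-$ has $H_{44}<0$. In this case the limit is a strict local maximizer of $f$ on the edge $\{0\}^3\times(-\frac12,\frac12)$, and its distance to the boundary of the edge exceeds $2\Delta_{\min}$. Every $H\in\mathcal H_+$ is positive definite.*

*Proof.* We first find an initial point that reaches the cycle with the initial steplength prescribed by BETRA. In the planar problem take $z^0=[1,-\tau]$, with $0<\tau<10^{-4}$. This point is interior, and (1) gives $h=(1+1000\tau^2)/(1+100\tau^2)$. Before projection, the first step gives

$$\frac{9\tau}{1+1000\tau^2}\,(100\tau-\theta,\ 1+\tau).$$

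So $z^1$ lies on the positive second axis. As $\tau\to0$, $z^1$ tends to $0$ and the next value of $h$ tends to $1$.

The second step has the same form as the fourth step in Lemma 3, with $\nu\to b$. It ends on the positive first axis, with a parameter $r$ that tends to

$$\left(\frac{b-\theta}{1+\theta b}\right)^2\in(0.006,\ 0.0064).$$

For small $\tau$ we thus have $r\in J$. Both steps have $\chi<1/5$, so they are regular by (6) and the last paragraph of the proof of Lemma 3. Fix such a $\tau$. By Lemma 3, the entire orbit is regular and its successive parameters $r$ tend to $r^*$.

Embed this orbit in $\mathbb R^4$, with $N=1$ and either of the matrices $G$ of Lemma 4. After some number $m\equiv2\pmod4$ of steps, its state is a multiple of an interior element of $B_1$.

Let $W$ be a small open ball around the embedded point $z^0$, and let $\varepsilon\le\varepsilon_1$ be small. Suppose that $g(0)=0$ and $\|\nabla^2f(0)-H_1\|<\varepsilon/2$. For any fixed $C$, condition (5) then holds with $H=H_1$ for all small $t$.

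Let $x^0\in tW$. The reciprocal of (1) at $k=0$ is an average of $g(x^0)^T\nabla^2f\,g(x^0)/\|g(x^0)\|^2$ over a segment within distance $O(t)$ of the origin. So $\lambda^0$ is as close as we wish to the initial steplength of the reference orbit, provided that $W$, $\varepsilon$ and $t$ are small.

Lemma 2 now applies to the first $m$ steps and Lemma 5 to the remaining ones. The orbit is regular, visits the same faces as the reference orbit, tends to $0$, and has all its points within distance $O(t)$ of $0$. For small $t$, (4) holds throughout. By Lemma 1, this orbit is the sequence generated by BETRA, and items 1 and 2 follow.

Item 3 holds for $k<m$ by Lemmas 2 and 3. It holds for $k\ge m$ by Lemma 5, since the points of $B_1$ have norms in $[1,\sqrt5/2]$.

Choose one $W$ for both matrices $G$, and put $\mathcal C=\bigcup_{t>0}tW$. Take for $\mathcal H_-$ and $\mathcal H_+$ sufficiently small balls around the two corresponding matrices $H_1$. $\square$

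**Remarks.** The case $\mathcal H_-$ shows that the second-order conclusion of [2, Theorem 2] needs nondegeneracy. The case $\mathcal H_+$ shows the same for identification of the face and for quadratic convergence, even on strictly convex quadratics.

Every step above has the form $x^{k+1}=P_\Omega(x^k-\lambda^kg(x^k))$ and passes the monotone Armijo test. Hence the SPG method of [4], with any nonmonotonicity memory and the same $\lambda^0$, generates the same sequence. This also applies to Theorem 2 below.

## 5 Random initial points

The initial points of Theorem 1 are close to the limit. This restriction can be removed in high dimension, where a random point of the cube is almost certainly within $2\Delta_{\min}$ of the boundary. For a vector $c$ and a symmetric matrix $H$, write

$$f_H(x)=c^Tx+\tfrac12x^THx. \tag{8}$$

**Theorem 2.** *Assume (3), and let $\epsilon>0$. For every sufficiently large $n$ there are a cube $\Omega\subset\mathbb R^n$ of side one, a face $F$ of $\Omega$ with center $0$, a vector $c$, a nonempty open set $\mathcal H$ of symmetric matrices, and a set $X\subset\Omega$ of volume at least $1-\epsilon$, such that for every $H\in\mathcal H$:*

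1. *The restriction of $H$ to $F$ is indefinite.*
2. *BETRA, applied to $f_H$, converges to $0$ from every $x^0\in X$.*

*Proof.* We add many variables that reach their bounds in the first iteration. They determine the first two steplengths and push the other variables onto the cycle. Let $G$ be the first matrix of Lemma 4.

*Choice of constants.* Choose $\varrho$ with $1/(3\varrho^2)<\epsilon/3$. Choose $Y_0>0$ such that $((1,0,0,Y),\lambda^*)\in B_1$ for $|Y|\le Y_0$. Put $\bar e=(1,-1,-1,0)^T$. Choose $T$ so large that, whenever $\|\xi\|\le\varrho$, the vector $T\bar e+(I-\lambda^*H_1)\xi$ has negative second and third components, first component $t\in[T/2,2T]$, and fourth component of absolute value at most $tY_0$. Consider the compact set of states

$$Z=\{(tE(1,0,0,Y)^T,\lambda^*)\ :\ T/2\le t\le2T,\ |Y|\le Y_0\}.$$

The orbits of $\Phi_{Q_N}$ from $Z$ are images under $E$ of four-dimensional orbits that do not depend on $N$. By Lemma 5 they are regular. Their points tend to $0$ and their normalized returns to $\Sigma$ tend to $\omega^*$, uniformly on $Z$. The points and gradients along these orbits have sup-norm $O(1/\sqrt N)$. Fix $N\ge2$ so large that (4) holds along them with $\Delta_{\min}$ in place of $2\Delta_{\min}$.

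After a fixed number of cycles, all these orbits are at states $t\cdot\omega$, where $\omega$ lies in the ball concentric with $B_N$ of half its radius and $t$ is as small as we please. We make $t$ so small that (4) holds on the ball of radius $2C_Nt$, for all steplengths up to $\lambda_{\max}$ and all quadratic forms with Hessian within $\varepsilon_N$ of $H_N$. Lemma 2 for these first cycles, followed by Lemma 5, gives:

$(*)$ There is a neighborhood $U$ of $Z$ in $F_0\times(0,\infty)$ such that, for every quadratic form with Hessian sufficiently close to $H_N$, all orbits from $U$ are regular, satisfy (4), and have points that tend to $0$.

*The problem.* Let $n=4N+M$ and $x=(z,a)$, with

$$z\in[0,1]^{3N}\times[-\tfrac12,\tfrac12]^N,\qquad a\in[0,1]^M.$$

Let $\bar z$ be the center of the first cube, $\bar a=\frac1M\sum_ia_i$ and $\beta=1/\lambda^*$. Define

$$d=2\beta E\big((I-\lambda^*H_1)E^T\bar z-T\bar e\big),$$

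$$f(z,a)=Q_N(z)+\bar a\,d^Tz+\beta\sum_{i=1}^M\left(a_i+\tfrac12a_i^2\right).$$

This function has the form (8); let $\bar H$ be its Hessian. The origin is the center of the face $F$ on which only the fourth block of $z$ is free. On $F$, the curvature is $\sigma G_{22}<0$ along $Ee_4$ and $\beta>0$ along the orthogonal directions. So item 1 holds near $\bar H$. Moreover,

$$\frac{\partial f}{\partial a_i}=\beta(1+a_i)+\frac{d^Tz}M, \tag{9}$$

which exceeds $\beta/2$ on $\Omega$ when $M$ is large.

*The initial points.* Let $x^0=(z,a)$ be uniformly distributed on $\Omega$, and put $\xi=E^T(z-\bar z)$. The mean of $\|\xi\|^2$ is $1/3$ and the variance of $\bar a$ is $1/(12M)$. Consider the conditions

$$\|\xi\|\le\varrho,\qquad |\bar a-\tfrac12|\le M^{-1/4},\qquad \min_ia_i\le\Delta_{\min}.$$

The probability that at least one of them fails is at most $1/(3\varrho^2)+1/(12\sqrt M)+(1-\Delta_{\min})^M$. So, for large $M$, they all hold on a compact set $X$ of interior points with volume at least $1-\epsilon$.

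*The first iteration.* The limits below are taken as $M\to\infty$ and are uniform on $X$. By the third condition, the first iteration is an inner SPG iteration.

The $a$-block of $\bar H$ is $\beta I$, and its other blocks are bounded. The $z$-part of $g(x^0)$ is bounded, while by (9) the norm of its $a$-part tends to infinity. Hence $\lambda^0\to\lambda^*$. By (9) again, $a_i-\lambda^0\partial f/\partial a_i\to-1$, so the $a$-part of the trial point is zero. Before projection, its $z$-part is

$$z-\lambda^0(H_Nz+\bar ad)=E\big(T\bar e+(I-\lambda^*H_1)\xi\big)+o(1). \tag{10}$$

The displacement $s$ has a bounded $z$-part, and its $a$-part has norm at least $\bar a\sqrt M$. Hence $\|s\|^2/s^T\bar Hs\to\lambda^*$. Since $g(x^0)^Ts\le-\|s\|^2/\lambda^0$, the Armijo quotient is at least $1-\lambda^0s^T\bar Hs/(2\|s\|^2)$, which tends to $1/2$. So the trial point is accepted and $\lambda^1\to\lambda^*$. By (10) and the choice of $T$, for large $M$ we have $x^1=(z^1,0)$ with $(z^1,\lambda^1)$ in the interior of $U$.

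Fix any sufficiently large $M$. Since $X$ is compact and the inequalities involved are strict, this description of the first iteration remains valid for all $H$ in a neighborhood $\mathcal H$ of $\bar H$. So does the positivity of $\partial f_H/\partial a_i$ on $\Omega$.

*The remaining iterations.* By this positivity, the variables $a_i$ stay at zero and contribute nothing to (1), to (2) or to the Armijo test. BETRA therefore behaves as it does on the quadratic form $z\mapsto f_H(z,0)$. After shrinking $\mathcal H$, item 2 follows from $(*)$ and Lemma 1. $\square$

## 6 Constant steplengths

We now show that degeneracy and projections alone do not produce these examples. Let $\Omega$ be a box with nonempty interior that contains $0$. Fix $c$ such that $P_\Omega(-c)=0$, so that $0$ is a stationary point of every function (8). Any number of its multipliers may vanish.

**Theorem 3.** *Fix $\lambda>0$. For almost every symmetric matrix $H$ the following holds. If $\lambda H\prec I$ and $H$ is not positive semidefinite when restricted to the open face that contains $0$, then the set of $x^0\in\Omega$ for which*

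$$x^{k+1}=P_\Omega(x^k-\lambda\nabla f_H(x^k))$$

*converges to $0$ has measure zero.*

*Proof.* After reflections, we may assume that the bounds active at $0$ are lower bounds. Let $S_0$ be the set of free variables at $0$; we may assume that it is nonempty. Let $D$ be the set of active variables with $c_i=0$. For a nonempty index set $S$, let $H_S$ be the corresponding principal submatrix, and define

$$\Gamma_S(H,x)=\det\big(x_S,\ H_Sx_S,\ \dots,\ H_S^{|S|-1}x_S\big).$$

This determinant vanishes if and only if $x_S$ is orthogonal to an eigenvector of $H_S$. For fixed $x_S\ne0$ it is a nonzero polynomial in $H$. Taking coordinate vectors for $x$, we see that almost every $H$ has the following property:

$(**)$ No principal submatrix of $H$ has an eigenvector with a zero component.

In particular, all these submatrices have simple eigenvalues. Assume $(**)$ and the two hypotheses on $H$, and suppose that $x^k\to0$. We claim that

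$$\Gamma_S(H,x^k)=0\quad\text{for some }k\text{ and some }S\supset S_0. \tag{11}$$

For large $k$, the variables with $c_i>0$ are zero. The vector $z^k$ of the other variables then satisfies

$$z^{k+1}=P_K(Lz^k),\qquad L=I-\lambda H_{S_0\cup D}\succ0,\qquad K=\mathbb R^{S_0}\times\mathbb R_+^D.$$

If one of these $z^k$ is zero, (11) holds. Otherwise put $w^k=z^k/\|z^k\|$ and $\phi_k=(w^k)^TLw^k$. We use the monotonicity argument for generalized power methods (see [7]). The vector $w^{k+1}$ maximizes $w^TLw^k$ over the unit vectors of $K$. So $(w^{k+1})^TLw^k\ge\phi_k$, and

$$(w^{k+1}-w^k)^TL(w^{k+1}-w^k)\le\phi_{k+1}-\phi_k.$$

Since $\phi_k$ is bounded, $w^{k+1}-w^k\to0$.

Each limit point $w$ therefore satisfies $P_K(Lw)=\phi w$ for some $\phi>0$. Put $S=S_0\cup\{i\in D: w_i>0\}$. Then $w_S$ is an eigenvector of $H_S$, and $(Lw)_i\le0$ for $i\in D\setminus S$. These inequalities are strict, since equality would give an eigenvector of $H_{S\cup\{i\}}$ with a zero component. By $(**)$ there are finitely many possible limit points. As $w^{k+1}-w^k\to0$, the sequence $w^k$ converges to one of them.

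Consequently, for large $k$, $z^k$ is supported on $S$ and $z_S^{k+1}=(I-\lambda H_S)z_S^k$. Since $S\supset S_0$, the matrix $H_S$ has a negative eigenvalue. The component of $z_S^k$ along the corresponding eigenvector is multiplied by a fixed number greater than one at each step. It tends to zero, so it is zero. This proves (11).

Finally, record for each of the first $k$ iterations which components are set to their lower bounds, which are set to their upper bounds, and which are left unchanged by the projection. For a fixed record, $x^k=\Xi(H,x^0)$ for a polynomial map $\Xi$. There are countably many records and sets $S$. By Fubini's theorem, it suffices to show that $\Gamma_S(H,\Xi(H,x^0))$ is never the zero polynomial.

Take $i\in S_0$ and $x^0$ with $x_i^0\ne0$. Since $c_i=0$, the component $\Xi(0,x^0)_i$ is either $x^0_i$ or a bound of that variable. In both cases it is nonzero. So there is a symmetric $\hat H$ with $\Gamma_S(\hat H,\Xi(0,x^0))\ne0$. Then

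$$\Gamma_S\big(t\hat H,\Xi(t\hat H,x^0)\big)=t^{|S|(|S|-1)/2}\big(\Gamma_S(\hat H,\Xi(0,x^0))+O(t)\big),$$

which is nonzero for small $t>0$. $\square$

## 7 Conclusions

Under (3), none of the three conclusions that Theorem 2 of [2] draws from nondegeneracy survives without it, even if a null set of Hessians and initial points is discarded. In our examples the method never solves a trust-region subproblem, and the spectral steps make a point with negative curvature in its own face attracting on an open set. Theorem 3 shows that a small constant steplength avoids this point on almost all of the same quadratics.

A second-order guarantee for degenerate problems therefore requires a change in the algorithm. One possibility is to use curvature information in the decision to leave a face, as is done in [1].

The examples do not say how often the phenomenon occurs in practice. The open sets that we construct are small, the dimension in Theorem 2 is very large, and the zero multipliers are not perturbed. Theorem 1 uses four variables and three zero multipliers. We do not know whether three variables, or a single zero multiplier with an indefinite reduced Hessian, would suffice.
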